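\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Approximate assembly of a random sequence\\ from corrupted reads: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In shotgun assembly one tries to recover a sequence of length $n$ from fragments, called reads, taken at unknown random positions. Suppose that the sequence is uniformly random and that an adversary may make $\eps L$ edits in each read of length $L$. Ganguly, Mossel, and R\'acz proved that if the reads are sufficiently long and numerous, then the sequence can be recovered to within edit distance $C\eps n$, where $C$ can be taken arbitrarily close to $3$ for small $\eps$.

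We give a short proof of their theorem. The algorithm returns any sequence that is consistent with the reads. The analysis rests on one union bound, which shows that two cheap alignments of a long word with a random sequence must meet, so that local alignments can be joined at no cost. This gives every factor $C>2$, provided that $1/\eps$, $L/\ln n$, and the ratio of the number of reads to the number needed for coverage exceed a constant depending only on $C$. Under conditions of the same form, a sequential variant gives every factor $C>1$.
\end{abstract}

\section{Introduction} \label{sec:intro}

A DNA sequencing machine reports many fragments of a genome, called reads, without their positions, and an assembly algorithm has to fit them together. The reads contain insertions, deletions, and substitutions, in patterns that vary from one technology to another. It is therefore natural to ask what can be guaranteed when only the number of errors is known.

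The information-theoretic study of assembly began with more benign models. For an i.i.d.\ sequence and exact reads, Motahari, Bresler, and Tse~\cite{MBT} determined the read length and the number of reads needed for exact recovery. Later work allowed independent noise~\cite{MRTM} and adversarial erasures~\cite{SCT}. Ganguly, Mossel, and R\'acz~\cite{GMR} let an adversary edit an $\eps$ fraction of every read. They showed that, given enough reads of sufficient length, a uniformly random sequence can still be recovered up to an $O(\eps)$ fraction of edits. Their algorithm adds one read at a time, and their analysis estimates how far each new read can be from its intended position.

In this paper we prove their theorem without estimating any positions. We look for a sequence $Y$ that is densely covered by windows resembling the reads; the true sequence $X$ is one such sequence. Each of these windows has a cheap alignment with some part of $X$. Viewed as lattice paths, the alignments of two well-overlapping windows must meet, since otherwise $X$ would contain a long approximate repeat. Changing paths at the meeting points aligns $Y$ with $X$. Besides being shorter, this argument gives a better constant under weaker hypotheses.

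\section{Problem setting} \label{sec:problem}

We use the model of~\cite{GMR}. Fix a finite alphabet $\Sigma$ with $|\Sigma|\ge 2$. For a string $x$, write $|x|$ for its length and $x[i,j]=(x_i,\dots,x_j)$. The edit distance $\ed(x,y)$ is the least number of insertions, deletions, and substitutions that turn $x$ into $y$. The problem has parameters $(n,L,N,\eps,\delta)$, which the algorithm may use.
\begin{itemize}
\item The unknown sequence $X$ is uniform on $\Sigma^n$.
\item The starting positions $T_1,\dots,T_N$ are uniform on $\{1,\dots,n-L+1\}$, independently of each other and of $X$. The true reads are $R_i=X[T_i,T_i+L-1]$. An adversary, who may know $X$ and all the $T_i$, replaces them by corrupted reads $\wt R_i$ with
\[
\ed(R_i,\wt R_i)\le \eps L \qquad (1\le i\le N).
\]
\item An algorithm receives the corrupted reads and returns a string $\wh X$. It has \emph{approximation factor $C$} if, for all large $n$ and every adversary, $\ed(X,\wh X)\le C\eps n$ with probability at least $1-\delta$.
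\end{itemize}
Throughout, $L$ is $\overline L\ln n$ rounded to an integer, and $\overline L$, $\eps>0$, and $\delta\in(0,1)$ are fixed as $n\to\infty$.

Let $N_{\cov}$ be the least number of reads that cover $X$ with probability at least $1-\delta$. We need only the following weak form of the Lander--Waterman estimate~\cite{LW}: for large $n$,\footnote{To check this, take $\lfloor (n-L+1)/L\rfloor$ disjoint blocks of $L$ consecutive starting positions. If a block contains no $T_i$, its last position is uncovered. With at most $(n/2L)\ln n$ reads, each block is empty with probability at least $n^{-1/2-o(1)}$, so the expected number of empty blocks tends to infinity. These events are pairwise negatively correlated, so by Chebyshev's inequality one of them occurs with probability $1-o(1)$.}
\begin{equation}\label{eq:ncov}
N_{\cov}\ge \frac{n\ln n}{2L}.
\end{equation}

\section{Results} \label{sec:results}

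We begin by recalling the theorem to be proved.

\begin{theorem}[{Ganguly, Mossel, and R\'acz~\cite[Theorems 3.2 and 3.3]{GMR}}]\label{thm:GMR}
\leavevmode
\begin{enumerate}[(a)]
\item There are constants $C$ and $\overline C$, depending only on $|\Sigma|$, such that approximation factor $C$ is achievable whenever $\eps>0$, $\overline L>\overline C/\eps$, and $N>N_{\cov}/\eps$.
\item For every $C>3$ there are positive constants $\overline C(\Sigma)$, $\eps_0(\Sigma,C)$, and $C'(\Sigma,C)$ such that approximation factor $C$ is achievable whenever $0<\eps<\eps_0$, $\overline L\ge\overline C/\eps$, and $N\ge C'N_{\cov}/\eps$.
\end{enumerate}
\end{theorem}

Our proof gives the following stronger statement.

\begin{theorem}[Reconstruction by consistency]\label{thm:main}
For every $C>2$ there is a constant $K=K(C)$ such that approximation factor $C$ is achievable whenever
\begin{equation}\label{eq:hyp}
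0<\eps\le 1/K,\qquad \overline L\ge K,\qquad N\ge KN_{\cov}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:GMR}(b) follows with $\overline C=C'=1$ and $\eps_0=1/K(C)$. For part~(a), let $K=K(3)$, $\overline C=1$, and $C=\max\{3,K\}$. If $\eps\le 1/K$, then \eqref{eq:hyp} holds and factor $3$ is achievable. If $\eps>1/K$, then the empty string is within distance $n\le C\eps n$ of $X$.

The algorithm behind Theorem~\ref{thm:main} runs in polynomial time, but the exponent grows with $\overline L$, which is not the case for the algorithm of~\cite{GMR}. A little more work removes this drawback and improves the factor again. The resulting theorem is not needed for Theorems~\ref{thm:GMR} and~\ref{thm:main}, and we prove it in Appendix~\ref{sec:seq}.

\begin{theorem}[Sequential reconstruction]\label{thm:seq}
For every $C>1$ there is a constant $K=K(C)$ such that, under~\eqref{eq:hyp}, a sequential algorithm achieves approximation factor $C$. Its running time is polynomial in $n$ and $N$, with an absolute exponent.
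\end{theorem}

The closest earlier work is~\cite{GMR}, which contains the only previous proof of Theorem~\ref{thm:GMR} that we know. That proof bounds the edit distance between independent strings and between strings with small overlap, and computes it exactly for a string and a small shift of itself. These estimates locate each new read up to a shift, and an induction along the algorithm charges for every shift. We need neither these estimates nor the induction. It is also remarked in~\cite{GMR}, without proof, that a constant factor is achievable with $\overline L$ and $N$ independent of $\eps$.

Our ingredients have precedents. The union bound we use is a count of monotone self-matchings, of the kind in~\cite[Lemma A.1]{GMR} and in the work of Haeupler and Shahrasbi on synchronization strings~\cite{HS}. The principle that disjoint cheap alignments force repetitiveness is due to work on edit distance algorithms: see Kociumaka, Porat, and Starikovskaya~\cite{KPS} and Cassis, Kociumaka, and Wellnitz~\cite[Lemma 4.3]{CKW}. It is used to reroute and splice alignments in~\cite{CKW,GK,Gor}. Decoding by consistency is standard in information theory; see~\cite{RVS} for exact shotgun reads of a codeword. Our contribution is to show that these ideas together suffice for assembly from adversarially corrupted reads.

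\section{Consistent reconstruction algorithm and its analysis} \label{sec:aofa}

Section~\ref{sec:edit} states the one property of a random string that we use. The algorithm is given in Section~\ref{sec:algo} and analyzed in Section~\ref{sec:analysis}.

\subsection{Results on alignments with a random string} \label{sec:edit}

We use the usual lattice path description of edit distance~\cite{WF}. Given a string $Y$, consider the grid of vertices $(i,j)$ with \emph{row} $0\le i\le |Y|$ and \emph{column} $0\le j\le n$. A \emph{path} may enter $(i,j)$ by
\begin{itemize}
\item a \emph{vertical} step from $(i-1,j)$ or a \emph{horizontal} step from $(i,j-1)$, at cost $1$;
\item a diagonal step from $(i-1,j-1)$, which is a \emph{match} of cost $0$ if $Y_i=X_j$, and a \emph{mismatch} of cost $1$ otherwise.
\end{itemize}
The least cost of a path from $(i,j)$ to $(i',j')$ is $\ed(Y[i+1,i'],X[j+1,j'])$.

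Let $d$ be a positive integer and put $m=50d$. A \emph{strip} is a set of rows $r,r+1,\dots,r+m$; it corresponds to the $m$ letters $Y[r+1,r+m]$. A path \emph{crosses} the strip if it visits both row $r$ and row $r+m$. Call $X$ \emph{rigid} if, for every $Y$, any two paths of cost at most $d$ that cross the same strip have a common vertex in that strip.

\begin{lemma}\label{lem:rigid}
If $d\ge\ln n$, then a uniformly random $X\in\Sigma^n$ is rigid with probability at least $1-n^{-6}$.
\end{lemma}

The proof is a short union bound, given in Appendix~\ref{sec:proof}. Rigidity allows paths to be joined without adding any steps.

\begin{corollary}\label{cor:splice}
Let $X$ be rigid and let $P_1,\dots,P_k$ be paths of cost at most $d$ in the grid of a string $Y$. Suppose that $S_1,\dots,S_{k-1}$ are disjoint strips, in increasing order, and that $P_t$ and $P_{t+1}$ both cross $S_t$ for each $t<k$. Then some path from the first vertex of $P_1$ to the last vertex of $P_k$ uses only steps of $P_1,\dots,P_k$.
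\end{corollary}

\begin{proof}
Let $z_t$ be a common vertex of $P_t$ and $P_{t+1}$ in $S_t$. The rows of the $z_t$ strictly increase, so we can follow $P_1$ to $z_1$, then $P_2$ to $z_2$, and so on.
\end{proof}

\subsection{Consistent reconstruction algorithm} \label{sec:algo}

Assume~\eqref{eq:hyp} with $K\ge400$, and set $d=\lceil 2L/K\rceil$ and $m=50d$. Then $m/L\to100/K$, and for large $n$
\begin{equation}\label{eq:par}
d\ge 2\eps L,\qquad d\ge\ln n,\qquad L\ge 3m.
\end{equation}
A \emph{window} is a substring of length $L$. It is \emph{plausible} if it is within edit distance $\eps L$ of some corrupted read. A string $Y\in\Sigma^n$ is \emph{consistent} if among any $m$ consecutive windows of $Y$ at least one is plausible. The algorithm is the following.
\begin{quote}
\emph{Return any consistent $Y\in\Sigma^n$, or the empty string if there is none.}
\end{quote}
Such a $Y$ can be found letter by letter by dynamic programming. A state records the current length, the last $L$ letters, and the number of windows since the last plausible one. There are $O(nm|\Sigma|^L)=n^{O(\overline L\ln|\Sigma|)}$ states, and testing a window takes $N$ edit distance computations.

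\subsection{Analysis of the algorithm} \label{sec:analysis}

We first check that a consistent string exists. Call the reads \emph{dense} if every $m$ consecutive positions in $\{1,\dots,n-L+1\}$ include some $T_i$. By~\eqref{eq:ncov} and~\eqref{eq:hyp} we have $Nm/n\ge50\ln n$, so
\begin{equation}\label{eq:dense}
\mathbb P(\text{the reads are not dense})\le ne^{-Nm/n}\le n^{-49}.
\end{equation}
True reads are plausible, so if the reads are dense, then $X$ itself is consistent. It remains to show that any other consistent string is close to $X$.

\begin{lemma}\label{lem:analysis}
If \eqref{eq:par} holds and $X$ is rigid, then every consistent $Y$ satisfies
\[
\ed(X,Y)\le \frac{2\eps n}{1-2m/L}+4L.
\]
\end{lemma}

\begin{proof}
Choose plausible windows $W_1,\dots,W_k$ of $Y$ from left to right. Take $W_1$ among the first $m$ windows. While at least $L$ letters of $Y$ follow $W_t$, take $W_{t+1}$ among the $m$ later windows that overlap $W_t$ in $m,m+1,\dots,2m-1$ letters. Each window covers at least $L-2m$ new letters, so $k\le n/(L-2m)$. Fewer than $L$ letters remain uncovered at each end of $Y$.

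By the triangle inequality, $W_t$ is within distance $2\eps L\le d$ of a true read. Let $P_t$ be a path of cost at most $2\eps L$ aligning these two windows. Both $P_t$ and $P_{t+1}$ cross the strip given by the first $m$ letters of $W_{t+1}$. These strips are disjoint, because successive windows start more than $L-2m\ge m$ positions apart. Join the paths by Corollary~\ref{cor:splice}, and extend the result by vertical and horizontal steps to a path $P$ from $(0,0)$ to $(n,n)$. The extension uses at most $2L$ vertical steps.

For a path $Q$, put
\[
w(Q)=\#\{\text{mismatches of }Q\}+2\,\#\{\text{vertical steps of }Q\}.
\]
If $Q$ aligns two strings of equal length, then it has as many horizontal steps as vertical steps, so its cost is $w(Q)$. This applies to $P$ and to every $P_t$. Hence
\[
\ed(X,Y)\le w(P)\le\sum_{t=1}^k w(P_t)+4L\le 2\eps Lk+4L,
\]
and the bound on $k$ completes the proof.
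\end{proof}

Given $C>2$, choose $K\ge400$ with $2/(1-200/K)<C$. By Lemma~\ref{lem:rigid} and~\eqref{eq:dense}, with probability $1-o(1)$ the sequence is rigid and the reads are dense. On this event, whatever the adversary does, the algorithm returns a consistent string. Since $m/L\to100/K$ and $L=o(n)$, Lemma~\ref{lem:analysis} bounds its distance from $X$ by $C\eps n$ for large $n$. This proves Theorem~\ref{thm:main}, and with it Theorem~\ref{thm:GMR}.

\section{Discussion and future work} \label{sec:discussion}

The distribution of $X$ enters the proof only through Lemma~\ref{lem:rigid}, so the guarantees also hold for any fixed sequence that is rigid at the scale $d$ chosen above. Long repeats destroy rigidity, and it would be interesting to know what can be recovered when it fails in only a few places.

We have not optimized the constants. In particular, the requirement $K\ge400$ confines Theorem~\ref{thm:main} to very small error rates. Our arguments do not determine the best approximation factor for a given $\eps$, nor do they treat read lengths and numbers of reads near the thresholds for error-free assembly in~\cite{MBT}.

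\appendix

\section{Proof of the alignment result} \label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Suppose that, for some $Y$, two paths of cost at most $d$ cross the strip of rows $r,\dots,r+m$ without meeting there. Each path enters all but at most $d$ of the rows $r+1,\dots,r+m$ by a match. So there are $48d$ of these rows that both paths enter by a match. Let $a_1<\dots<a_{48d}$ and $b_1<\dots<b_{48d}$ be the columns at which they do so. Then
\begin{equation}\label{eq:repeat}
a_t\ne b_t\quad\text{and}\quad X_{a_t}=X_{b_t}\qquad(1\le t\le48d),
\end{equation}
since the paths do not meet and both letters equal the same letter of $Y$. Within the strip, each path makes at most $m$ diagonal and $d$ horizontal steps, so each of the two sequences lies in an interval of $51d$ positions. These conditions no longer involve $Y$.

The number of pairs of increasing sequences confined to such intervals is at most
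\[
n^2\binom{51d}{3d}^2\le n^2(17e)^{6d}\le n^2\,2^{36d}.
\]
Fix a pair with $a_t\neq b_t$ for all $t$. Since $\max\{a_t,b_t\}$ strictly increases with $t$, each equation in~\eqref{eq:repeat} involves a letter of $X$ that occurs in no earlier equation. The equations therefore all hold with probability $|\Sigma|^{-48d}\le2^{-48d}$. Hence $X$ fails to be rigid with probability at most $n^2\,2^{-12d}\le n^{-6}$.
\end{proof}

\section{A sequential variant} \label{sec:seq}

Here we prove Theorem~\ref{thm:seq}. As in~\cite{GMR}, we grow a chain of overlapping reads in both directions. The change is that two reads are joined in a part of their overlap where they differ little. Such a part exists by the pigeonhole argument familiar from approximate string matching~\cite{Nav}. We use the following \emph{splitting property}, obtained by cutting an optimal path: if $x$ is divided into consecutive pieces $x^1,\dots,x^p$, then any $y$ can be divided into consecutive pieces $y^1,\dots,y^p$ with $\sum_t\ed(x^t,y^t)=\ed(x,y)$.

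\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Choose an integer $M\ge2$ and then $K>1000M$ such that
\[
\frac{1+2/M}{1-1000M/K}<C.
\]
Define $d$ and $m$ as in Section~\ref{sec:algo}, and put $h=2Mm$. Then $3\eps L\le h$ and $5h/L\to1000M/K$, so $L>5h$ for large $n$. As before, we may assume that $X$ is rigid and the reads are dense.

\emph{The algorithm.}
The \emph{head} and \emph{tail} of a corrupted read are its first and last $2h$ letters; at least $L-\eps L-4h>0$ letters lie between them. A \emph{link} from $i$ to $j$ consists of a substring $u$ of the tail of $\wt R_i$ and a substring $v$ of the head of $\wt R_j$ with
\[
|u|\ge m\qquad\text{and}\qquad\ed(u,v)\le2\eps L/M.
\]
A \emph{chain} is a sequence $i_1,\dots,i_k$ with a link $(u_t,v_t)$ from $i_t$ to $i_{t+1}$ for each $t<k$. It \emph{spells} the string obtained by copying $\wt R_{i_1}$ up to the end of $u_1$, then $\wt R_{i_2}$ from just after $v_1$ to the end of $u_2$, and so on, finishing at the end of $\wt R_{i_k}$. The algorithm starts from any read, extends the chain at either end for as long as possible, and returns the string spelled. It gives up if the chain exceeds $n$ reads. Finding a link between two reads takes time polynomial in $L$, so the running time is as claimed.

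\emph{Every chain is accurate.}
Let a chain spell $Y$. Let $W_t$ be the substring of $Y$ formed by the letters copied from $\wt R_{i_t}$, preceded by $u_{t-1}$ if $t>1$. Replacing this prefix by $v_{t-1}$ turns $W_t$ into a substring of $\wt R_{i_t}$. By splitting and the triangle inequality, there is thus a path $P_t$ of cost at most $(1+2/M)\eps L\le d$ aligning $W_t$ with a substring of $R_{i_t}$. Apply Corollary~\ref{cor:splice}, with $S_t$ given by the first $m$ letters of $u_t$. This yields
\begin{equation}\label{eq:chain}
\ed(Y,X[a+1,b])\le(1+2/M)\eps Lk
\quad\text{for some } a<T_{i_1}+L \text{ and } b\ge T_{i_k}-1.
\end{equation}
In particular, $k(L-\eps L-4h)\le|Y|\le n+2\eps Lk$. Hence $k\le n/(L-5h)$, and the algorithm does not give up.

\emph{The final chain reaches both ends.}
Suppose that $T_i<T_j$ and that $R_i$ and $R_j$ overlap in at least $h$ and fewer than $h+m$ positions. Divide the first $h$ letters of the overlap into $M$ blocks of length $2m$. Splitting assigns to each block $B$ substrings $u_B$ of $\wt R_i$ and $v_B$ of $\wt R_j$ with
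\[
\sum_B\bigl(\ed(u_B,B)+\ed(B,v_B)\bigr)\le2\eps L.
\]
So $\ed(u_B,v_B)\le2\eps L/M$ for some $B$. In each read, the lengths of the pieces change by at most $\eps L\le m$ in total. Therefore $|u_B|\ge m$, and, since $h+2m\le2h$, the string $u_B$ lies in the tail of $\wt R_i$ and $v_B$ lies in the head of $\wt R_j$. This is a link from $i$ to $j$.

Because the reads are dense, it follows that every $i$ with $T_i\le n-2L$ has an outgoing link, and every $j$ with $T_j>L$ has an incoming link. The final chain thus has $T_{i_1}\le L$ and $T_{i_k}>n-2L$. Now \eqref{eq:chain} and the bound on $k$ give, for large $n$,
\[
\ed(X,Y)\le\frac{1+2/M}{1-5h/L}\,\eps n+4L\le C\eps n. \qedhere
\]
\end{proof}

\end{document}
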